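# Asymptotic equivalence of small Lévy jumps and Gaussian white noise: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the jumps of a Lévy process on $[0,T]$ with Gaussian white noise. The Lévy measure has an unknown density, with a prescribed modulus of continuity, with respect to an arbitrary known Lévy measure on $\mathbb R^d$. One explicit integral determines the Hellinger version of the Le Cam distance, up to constants that depend neither on $T$ nor on the measure. For fixed $T$ this gives a zero–one law. Either the process is asymptotically equivalent to finitely many Poisson counts together with a white noise, or it is at distance one from every such hybrid. For $s$-Hölder perturbations of a measure of $\alpha$-stable type, the first case occurs exactly when $\frac1{2s}<\frac1\alpha+\frac1d$.

## 1. Introduction

Two statistical models are asymptotically equivalent in the sense of Le Cam [12] when data from either one can be transformed, without knowing the parameter, into data almost indistinguishable from those of the other. Since the work of Brown and Low [4] and Nussbaum [15], the usual model of reference has been Gaussian white noise.

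Étoré, Louhichi and Mariucci [7] studied a Lévy process observed up to a fixed time $T$, with Lévy measure $\nu=\rho\tilde\nu$, where $\tilde\nu$ is known and $\rho$ is not. They proved that it is asymptotically equivalent to finitely many jump counts, under hypotheses which make the jumps near the origin uninformative. At the end of their Section 2 they asked whether the reduction can be continued to a Gaussian white noise.

We answer this question for every reference measure $\tilde\nu$, including the case where the small jumps carry an unbounded amount of information. Let $\rho$ have modulus of continuity $\omega$. Put $\mu=T\tilde\nu$ and $\Lambda(y,r)=1\vee\mu(B(y,r))$, and define the *energy*

$$\mathscr E(\mu)=\int_{\mathbb R^d}\int_0^\infty e(y,r)\,\frac{dr}{r}\,\mu(dy),\qquad e(y,r)=\frac{\omega(r)^2}{\Lambda(y,r)}\,\mathbb I_{\{\Lambda(y,r)\,\omega(r)^2\le1\}}.\tag{1.1}$$

Theorem 2.3 states that the squared Le Cam distance between the jumps and the white noise, measured in the Hellinger metric, is of order $\mathscr E(\mu)\wedge1$. The measure may be infinite, singular, atomic or non-doubling.

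For fixed $T$, the process therefore splits asymptotically into a compound Poisson part and a white noise if and only if the energy is finite (Theorem 2.4). When $\tilde\nu$ is of $\alpha$-stable type and $\omega(r)=Lr^s$, the condition is

$$s>s^*=\frac{\alpha d}{2(\alpha+d)}.$$

This threshold lies below $\alpha/2$, above which the small jumps are negligible once $\rho(0)$ is known. On the line it is less than $1/3$, so it also lies below the index $1/2$ of Nussbaum's theorem.

Earlier Gaussian approximations let the horizon or the sample size grow.

- For a Poisson process on $[0,1]$, Brown, Carter, Low and Zhang [3] proved equivalence under Besov conditions of index $1/2$. Brown and Zhang [5] showed that equivalence fails at Hölder index $1/2$. Example 3.2 locates the exact boundary between these results.
- Ray and Schmidt-Hieber [16] found the order of the distance on $[0,1]$ for Hölder indices in $(1/2,1]$, allowing small densities.
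- For Lévy processes, Mariucci [13] proved equivalence as $T\to\infty$, under conditions that allow the smallest jumps to be discarded. Example 3.3 needs no condition at the origin.

Approximating the *sum* of the small jumps by a Brownian motion [1, 6] is a different problem.

Our upper bound combines the discretization of [7] with the quantile scheme of [3], which descends from [10]. The new part is a hierarchy of partitions fitted to an arbitrary measure. The lower bounds of [5, 16] compare Bayes risks at a single scale in each region, whereas (1.1) adds up overlapping scales. We handle the overlap by combining convexity with the integration by parts that underlies the van Trees inequality [8].

Section 2 contains the definitions and results, Section 3 three examples, and Section 4 the proofs. Auxiliary lemmas and the proofs of the examples are in the Appendix.

## 2. Statement of the main results

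### 2.1. Some properties of the Le Cam distance

For experiments $\mathscr P=(P_\rho)$ and $\mathscr Q=(Q_\rho)$, let

$$\delta(\mathscr P,\mathscr Q)=\inf_K\sup_\rho\sup_A|KP_\rho(A)-Q_\rho(A)|,$$

where $K$ runs over Markov kernels. Let $\Delta$ be the larger of the two deficiencies. Replacing total variation by the Hellinger distance $H$, where $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, defines $\delta_H$ and $\Delta_H$. We have $\frac12\Delta_H^2\le\Delta\le\Delta_H$, so the two distances define the same asymptotic equivalence.

**Property 2.1.** *The affinity $1-H^2/2$ is multiplicative over countable products, so $H^2$ and $\Delta_H^2$ are subadditive. The affinity of Poisson processes with intensities $\rho\mu$ and $\rho'\mu$ is $\exp(-\frac12\int(\sqrt\rho-\sqrt{\rho'})^2d\mu)$. The affinity of two standard white noises whose means differ by $h$ is $\exp(-\|h\|^2/8)$.*

**Property 2.2** (see [3], proof of Theorem 3). *Let $Y=(Y_1,\dots,Y_k)$ have a density, and let $\gamma_1,\dots,\gamma_k$ be normal laws. Let $H_i$ be the Hellinger distance between $\gamma_i$ and the law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Then*

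$$H^2\Big(\mathcal L(Y),\bigotimes_i\gamma_i\Big)\le\sum_i(\mathbb EH_i^4)^{1/2}.$$

Indeed, if $p$ and $q$ are the two densities of the first $i-1$ coordinates, the $i$-th coordinate increases $H^2$ by $\int\sqrt{pq}\,H_i^2$. The Cauchy–Schwarz inequality gives the bound.

### 2.2. The parameter space

We use the supremum norm on $\mathbb R^d$, and balls are closed. Let $\tilde\nu\ne0$ be any Lévy measure, that is, $\tilde\nu(\{0\})=0$ and $\int(1\wedge|y|^2)\,d\tilde\nu<\infty$. Fix $\kappa\in(0,1)$ and $0<a\le b<1$. We make one assumption on the modulus $\omega:(0,\infty)\to(0,\infty)$.

**(H)** $\omega(r)/r^a$ is nondecreasing and $\omega(r)/r^b$ is nonincreasing.

Then $\omega$ is continuous, increasing and subadditive, and we set $\omega(0)=0$. Define

$$\mathscr F=\{\rho:\mathbb R^d\to[\kappa,1/\kappa]\ :\ |\rho(y)-\rho(y')|\le\omega(|y-y'|)\text{ for all }y,y'\}.$$

Let $\mathscr F^0$ be the subclass on which $\int(\sqrt\rho-1)^2d\tilde\nu<\infty$. This is condition (M2) of [7]. The parameter space may be either $\mathscr F$ or $\mathscr F^0$: we prove upper bounds for the first and lower bounds for the second.

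Unless stated otherwise, the positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d,a,b,\kappa$.

### 2.3. Definition of the experiments

The sizes of the jumps in $[0,T]$ form a Poisson random measure $N$ with intensity $\rho\mu$, and their times carry no further information. We write $\mathscr P(\mu)$ for the observation of $N$.

This is equivalent to observing the whole path in both settings of [7]. One is the pure jump process of finite variation. The other is the process with $\rho\in\mathscr F^0$ and drift $\int_{|y|\le1}y(\rho-1)\,d\tilde\nu$. In each case the Lévy–Itô decomposition [17] expresses the path as a function of its jumps that does not involve $\rho$.

The white noise experiment $\mathscr W(\mu)$ is the observation of

$$Z(f)=2\int f\sqrt\rho\,d\mu+W(f),\qquad f\in L^1(\mu)\cap L^2(\mu),$$

where $W$ is the isonormal Gaussian process on $L^2(\mu)$. Concretely, one cuts the space into countably many sets of finite measure and observes $Z$ on an orthonormal basis over each. If $d=1$ and $\tilde\nu$ has density $g$, this is the model $dY_y=\sqrt{\rho(y)g(y)}\,dy+dB_y/(2\sqrt T)$.

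Both definitions make sense for any $\sigma$-finite measure. If $\mu=\mu'+\mu''$, then $\mathscr P(\mu)$ is exactly equivalent to $\mathscr P(\mu')\otimes\mathscr P(\mu'')$, and the same holds for $\mathscr W$.

### 2.4. Main results

**Theorem 2.3.** *For every Lévy measure $\tilde\nu$, every $T>0$ and every $\omega$ satisfying (H),*

$$c\,(\mathscr E(\mu)\wedge1)\ \le\ \Delta_H^2\big(\mathscr P(\mu),\mathscr W(\mu)\big)\ \le\ C\,\mathscr E(\mu),\tag{2.1}$$

$$\delta\big(\mathscr P(\mu),\mathscr W(\mu)\big)\ \ge\ 1-C/\mathscr E(\mu).\tag{2.2}$$

*In particular, let $\tilde\nu$, $T$ and $\omega$ vary in any way, with $d,a,b,\kappa$ fixed. Then the two experiments are asymptotically equivalent if and only if $\mathscr E(\mu)\to0$.*

The energy is always positive. At a fixed horizon, some of the jumps must therefore remain Poisson. The next result says when a finite intensity of them is enough.

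**Theorem 2.4.** *Fix $T$.*

1. *If $\mathscr E(\mu)<\infty$, then for every $\varepsilon>0$ there is a decomposition $\mu=\mu'+\mu''$, with $\mu'$ finite, such that*
$$\Delta\big(\mathscr P(\mu),\ \mathscr P(\mu')\otimes\mathscr W(\mu'')\big)<\varepsilon.$$
*The factor $\mathscr P(\mu')$ may be replaced by its counts on a finite grid.*
2. *If $\mathscr E(\mu)=\infty$, this distance equals $1$ for every decomposition with $\mu'$ finite, with or without the replacement by counts.*

*Which case occurs does not depend on $T$.*

By a *Gaussian shift* we mean the observation of $\Phi(\rho)+\gamma$, where $\gamma$ is a sequence of independent standard normal variables and $\Phi$ is any map into $\mathbb R^{\mathbb N}$.

**Corollary 2.5.** *Suppose that near the origin $\tilde\nu$ has a density comparable to $|y|^{-d-\alpha}$, with $0<\alpha<2$. Let $\omega(r)=Lr^s$ with $0<s<1$. Fix $T$, and let $\mu_\varepsilon$ be the restriction of $\mu$ to $B(0,\varepsilon)$.*

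1. *If $s>s^*$, then $\Delta(\mathscr P(\mu_\varepsilon),\mathscr W(\mu_\varepsilon))\to0$ as $\varepsilon\to0$. If also $s<d/2$, then $\Delta_H\asymp\varepsilon^{(s-s^*)(1+\alpha/d)}$.*
2. *If $s\le s^*$, then $\Delta(\mathscr P(\mu_\varepsilon),\mathscr W(\mu_\varepsilon))=1$ for every $\varepsilon$. Moreover, $\Delta(\mathscr P(\mu_\varepsilon),\mathscr G)\ge c$ for every $\varepsilon$ and every Gaussian shift $\mathscr G$.*

*Here the constants may also depend on $\tilde\nu$, $T$ and $L$.*

**Remark 2.6.** In total variation, (2.1) gives $c(\mathscr E\wedge1)\le\Delta\le C\sqrt{\mathscr E}$. We claim the exact order only for $\Delta_H$. Lipschitz and smoother classes are contained in classes satisfying (H), so the upper bounds apply to them, but we make no claim about their lower bounds.

## 3. Examples

The first example is the comparison suggested in [7]. The other two concern long horizons. Proofs are in Appendix A.2.

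**Example 3.1.** Let $\mu$ consist of atoms of masses $\lambda_1,\dots,\lambda_k$, whose mutual distances $r$ satisfy $\omega(r)\ge1/\kappa$. We are then comparing independent Poisson variables of means $\lambda_i\rho_i$ with independent $\mathcal N(2\sqrt{\lambda_i\rho_i},1)$ variables, for unrelated $\rho_i\in[\kappa,1/\kappa]$. Here $\mathscr E\asymp\sum_i\lambda_i\wedge\lambda_i^{-1}$.

**Example 3.2.** Let $\tilde\nu$ be Lebesgue measure on $[0,1]$. As $T\to\infty$, equivalence with white noise holds if and only if

$$J(x):=\int_{x^2}^{x}\frac{\omega(r)^2}{r^2}\,dr\longrightarrow0\qquad(x\to0).$$

If $\omega(r)^2=r\log^{-\gamma}(1/r)$ near zero, this means $\gamma>1$. The condition also holds for $\omega(r)^2=r/(\log\frac1r\,\log\log\frac1r)$, although $\int_0\omega(r)^2r^{-2}dr$ diverges.

**Example 3.3.** Let $\tilde\nu$ be any Lévy measure on $\mathbb R$ with bounded support. Suppose that $\int_0^1\omega(r)^2r^{-2}dr<\infty$, as is the case for Hölder index $s>1/2$. Then $\mathscr P(T\tilde\nu)$ and $\mathscr W(T\tilde\nu)$ are asymptotically equivalent as $T\to\infty$. The laws of the process need not be mutually absolutely continuous.

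## 4. Proofs

### 4.1. Proof of the upper bound in Theorem 2.3

We may assume $\mathscr E=\mathscr E(\mu)<\infty$. Two published results are used here.

- **Hall's theorem** [9]. A family of finite sets has distinct representatives if the union of any $k$ of them has at least $k$ elements.
- **Theorem 4 of [3].** Let $X$ be Poisson with mean $\lambda$, and let $U$ be independent and uniform on $[-\frac12,\frac12)$. For every $\beta\in\mathbb R$,
$$H^2\Big(\mathcal L\big(2\operatorname{sgn}(X+U)\sqrt{|X+U|}\big),\ \mathcal N(\beta,1)\Big)\le\frac C\lambda+\frac{(2\sqrt\lambda-\beta)^2}2.\tag{4.1}$$

**STEP 1.** *We enlarge the space without changing the experiments.*

Let $E=\mathbb R^d\cup\{\partial\}$. Put $D(y,y')=\omega(|y-y'|)\wedge1$, $D(y,\partial)=1$ and $\rho(\partial)=1$. Then $(E,D)$ is a complete metric space, and each $\rho$ is $1/\kappa$-Lipschitz on it.

On $\bar E=E\times[0,\infty)$, let $\bar\mu$ be the sum of $\mu\otimes\mathrm{Leb}_{[0,1]}$ and Lebesgue measure on $\{\partial\}\times[0,\infty)$. If $\mu$ is infinite, add also Lebesgue measure on $\{0\}\times[0,\infty)$. The measure $\bar\mu$ is $\sigma$-finite, atomless and infinite. We regard functions and sets on $E$ as functions and sets on $\bar E$.

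Replacing $\mu$ by $\bar\mu$ gives exactly equivalent experiments, because the additional data can be simulated.

- The second coordinate only adds marks to $N$, or orthogonal noise to $Z$, with a law free of $\rho$.
- Over $\partial$, the value of $\rho$ is known.
- If $\mu$ is infinite, $\rho(0)$ is a function of the data. Take sets $A_k=\{|y|>\varepsilon_k\}$ with $\mu(A_k)\ge2^k$. Almost surely $N(A_k)/\mu(A_k)\to\rho(0)$ and $Z(\mathbb I_{A_k})/\mu(A_k)\to2\sqrt{\rho(0)}$.

For $n\ge1$, define the radius needed to collect mass $n$:

$$R_n(y)=\inf\{x\ge0:\ \bar\mu(D(y,\cdot)\le x)\ge n\}.$$

This function is 1-Lipschitz, is at most $1$, and vanishes on the added half-lines. Set $M=64$ and $K_j=\int(R_{M^j}^2\wedge M^{-j})\,d\bar\mu$. We claim that

$$\sum_{j\ge0}M^{-j}K_j\le4\mathscr E.\tag{4.2}$$

Indeed, $R_{M^j}(y)^2\wedge M^{-j}$ is the $d(\omega^2)$-measure of the set of $r$ with $\omega(r)<R_{M^j}(y)$ and $\omega(r)^2<M^{-j}$. For such $r$ we have $\Lambda(y,r)\le M^j<\omega(r)^{-2}$. Now use $\sum_{M^j\ge\Lambda}M^{-j}\le2/\Lambda$ and $d(\omega^2)\le2\omega^2dr/r$.

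**STEP 2.** *We construct nested partitions.*

Each cell $P$ will have a centre $c_P\in E$ and a spread $v(P)=\int_PD(y,c_P)^2d\bar\mu$. We construct countable partitions $\Pi_0,\Pi_1,\dots$ of $\bar E$, each coarser than the previous one, whose cells at level $j$ have mass in $[M^j,3M^j]$. They will satisfy

$$\sum_{j\ge0}M^{-j}G_j\le C\mathscr E,\qquad\text{where } G_j=\sum_{P\in\Pi_j}v(P)\wedge1.\tag{4.3}$$

Lemma A.1 provides partitions $\mathscr V_n$ into cells $V$ of mass in $[n,2n]$, with $D(y,c_V)\le14R_n(y)$ on $V$. These need not be nested. Take $\Pi_0=\mathscr V_1$, so that $G_0\le CK_0$.

Suppose $\Pi_j$ is given. Put $m=M^j$ and $D_j=D\wedge m^{-1/2}$. For $P\in\Pi_j$ and $V\in\mathscr V_{M^2m}$, set $h=D_j(c_P,c_V)^2$ on $P\cap V$. Since $\int_PD_j(y,c_P)^2d\bar\mu\le3(v(P)\wedge1)$, the triangle inequality gives

$$\int h\,d\bar\mu\le6G_j+CK_{j+2}.\tag{4.4}$$

We now assign each $P$ to one $V$. Write $\langle\cdot\rangle_A$ for the $\bar\mu$-average over $A$.

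By Markov's inequality, the cells $P$ with $D_j(c_P,c_V)^2\le2\langle h\rangle_V$ cover at least half of $V$. Choose a finite list of them covering a part of $V$ of mass at least $3Mm$. Any $k$ of these lists cover mass at least $3Mmk$, so together they contain at least $Mk$ cells. Apply Hall's theorem with each list repeated $M$ times. It assigns $M$ cells to every $V$, and uses no cell twice.

Assign each remaining $P$ to some $V$ with $D_j(c_P,c_V)^2\le\langle h\rangle_P$. Write $V(P)$ for the resulting assignment. Then

$$\sum_P\bar\mu(P)D_j(c_P,c_{V(P)})^2\le\sum_V6Mm\langle h\rangle_V+\sum_P\int_Ph\,d\bar\mu\le2\int h\,d\bar\mu.\tag{4.5}$$

The cells assigned to $V$ have total mass at least $Mm$, and each has mass at most $3m$. Group them greedily, closing a group once its mass reaches $Mm$, and add any final remainder to the last group. All groups have mass in $[Mm,3Mm]$. These groups, each with centre $c_V$, form $\Pi_{j+1}$.

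For $P'\in\Pi_{j+1}$, the triangle inequality and the bound $\bar\mu(P)\ge m$ give

$$v(P')\wedge1\le2\sum_{P\in\Pi_j,\,P\subset P'}\Big(v(P)\wedge1+\bar\mu(P)D_j(c_P,c_{P'})^2\Big).$$

With (4.4) and (4.5), this yields $G_{j+1}\le26G_j+CK_{j+2}$. Since $26/M<1/2$, (4.3) follows from (4.2). Note that each cell has at most $3M$ children.

**STEP 3.** *We cut the hierarchy into finite trees.*

Enumerate $\Pi_0$, and choose $j_0\ge1$ with $M^{-j_0}\le\mathscr E$. Call a cell *stopped* in either of two cases:

- it, or one of its descendants, has spread greater than $3$;
- for some $i\ge1$, it contains the $i$-th cell of $\Pi_0$ and has level at least $j_0+i$.

Ancestors of stopped cells are stopped. No cell of $\Pi_0$ is stopped, but each has a stopped ancestor. The maximal unstopped cells, which we call *roots*, therefore partition $\bar E$.

By (4.3) and summation of geometric series, the sum of $M^{-\text{level}}$ over all stopped cells is at most $C\mathscr E$. Every root is one of at most $3M$ children of a stopped cell, and every cell inside a root has spread at most $3$. Hence

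$$\sum_{A\text{ root}}\Gamma(A)\le C\mathscr E,\qquad\text{where }\Gamma(A)=\frac1{\bar\mu(A)}+\sum_{P\subset A}\frac{v(P)}{\bar\mu(P)}.\tag{4.6}$$

The inner sum runs over cells of all levels, including $A$ itself.

**STEP 4.** *We prove that, for each root $A$,*

$$\Delta_H^2\big(\mathscr P(\bar\mu|_A),\mathscr W(\bar\mu|_A)\big)\le C\,\Gamma(A).\tag{4.7}$$

First we discretize, as in [7]. Given the counts $N(P)$ on the level-zero cells $P\subset A$, scatter the points in each cell according to $\bar\mu$. This replaces $\rho$ by its cell averages. Similarly, completing the variables $Z(\mathbb I_P)$ by independent noise replaces $\sqrt\rho$ by its cell averages. By Property 2.1, each operation has squared Hellinger error at most $C\sum_Pv(P)\le C\Gamma(A)$. It remains to compare the finite vectors $(N(P))$ and $(Z(\mathbb I_P))$.

Split off the children of each cell one at a time, so as to obtain a binary tree. For a split $I=I_0\cup I_1$, put $p=\bar\mu(I_1)/\bar\mu(I)$. In the associated Haar basis, the Gaussian vector consists of independent variables of variance one. Their means are

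$$\beta_{\rm root}=2\sqrt{\bar\mu(A)}\,\langle\sqrt\rho\rangle_A,\qquad\beta_I=2\sqrt{p(1-p)\bar\mu(I)}\,\big(\langle\sqrt\rho\rangle_{I_1}-\langle\sqrt\rho\rangle_{I_0}\big).$$

On the Poisson side, transform $N(A)$ as in (4.1). At each split, apply the randomization of Lemma A.2 to $N(I_1)$, with parameters $n=N(I)$ and $p$. Order the resulting coordinates from the root downwards.

The coordinates preceding a split $I$ determine $n$. Given them, $N(I_1)$ is binomial, and its log-odds exceed those of $p$ by

$$t=\log\big(\langle\rho\rangle_{I_1}/\langle\rho\rangle_{I_0}\big).$$

Let $P$ be the cell whose children are being split, and put $\epsilon^2=v(P)/\bar\mu(P)$. Then $\epsilon\le1$ and $\bar\mu(I)\epsilon^2\le3$. Each of $I_0,I_1,I$ has mass comparable to that of $P$. On each of them, the average of $(\rho-\rho_c)^2$ is therefore $O(\epsilon^2)$, where $\rho_c=\rho(c_P)$.

Put $x=\langle\rho\rangle_{I_1}-\langle\rho\rangle_{I_0}=O(\epsilon)$ and $\lambda=\mathbb EN(I)$. Taylor expansion at $\rho_c$ gives

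$$t=\frac x{\rho_c}+O(\epsilon^2),\qquad\lambda=\bar\mu(I)\big(\rho_c+O(\epsilon)\big),\qquad\beta_I=\sqrt{p(1-p)\bar\mu(I)}\Big(\frac x{\sqrt{\rho_c}}+O(\epsilon^2)\Big).$$

It follows that $|t\sqrt{np(1-p)}-\beta_I|\le C\epsilon(1+|\sqrt n-\sqrt\lambda|)$. By Lemma A.2, the conditional Hellinger distance $H_I$ from this coordinate to $\mathcal N(\beta_I,1)$ satisfies

$$H_I^2\le C\epsilon^2\big(e^{Cn\epsilon^2}+(\sqrt n-\sqrt\lambda)^2\big).$$

Here $n$ is Poisson with mean $\lambda\ge\kappa$, and $\lambda\epsilon^2\le C$. Thus $\mathbb Ee^{2Cn\epsilon^2}$ is bounded, and $\mathbb E(\sqrt n-\sqrt\lambda)^4\le3+1/\lambda$. We conclude that $(\mathbb EH_I^4)^{1/2}\le Cv(P)/\bar\mu(P)$.

At the root, the same expansion gives $\sqrt{\langle\rho\rangle_A}-\langle\sqrt\rho\rangle_A=O(v(A)/\bar\mu(A))$. So (4.1) bounds the squared error of the first coordinate by $C/\bar\mu(A)$. Property 2.2 now bounds the total squared error by $C\Gamma(A)$.

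The counts are recovered from the transformed coordinates by a deterministic map. Extend this map arbitrarily to the whole Euclidean space and apply it to the Gaussian coordinates. This gives the same bound in the other direction and proves (4.7).

Summing over the roots, with Property 2.1 and (4.6), proves the upper bound. ∎

### 4.2. Proof of the lower bounds in Theorem 2.3

**STEP 1.** *We distribute the energy among dyadic cubes.*

For a half-open dyadic cube $Q$ of side $r_Q$, let $kQ$ be the closed concentric cube of side $kr_Q$. Put $\omega_Q=\omega(r_Q)$ and $\Lambda_Q=1\vee\mu(9Q)$. Call $Q$ *light* if $\mu(Q)>0$ and $\Lambda_Q\omega_Q^2\le1$. For light cubes define

$$e_Q=\frac{\omega_Q^2}{\Lambda_Q},\qquad w_Q=\Big(e_Q\frac{\mu(Q)^2}{\mu(3Q)}\Big)^{1/2}\le1.$$

We show that

$$\sum_{Q\text{ light}}w_Q^2\ge c\,\mathscr E.\tag{4.8}$$

Let $u(y)=\int_0^\infty e(y,r)\,dr/r$. By (H), $u\le C$. For $r'\le r$ we have $e(y,r')\ge(r'/r)^2e(y,r)$, and hence $u(y)\asymp\sum_{k\in\mathbb Z}e(y,2^k)$.

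If $y\in Q$, then $9Q\subset B(y,8r_Q)$. Thus, when $\mu(Q)>0$ and $e(y,8r_Q)>0$, the cube is light and $e(y,8r_Q)\le64e_Q$. Conversely, if $Q$ is light and $y\in3Q$, then $B(y,r_Q)\subset9Q$, so $e_Q\le e(y,r_Q)$. Summing over light cubes, we obtain $\mu$-almost everywhere

$$cu\le\sum_Qe_Q\mathbb I_Q\le\sum_Qe_Q\mathbb I_{3Q}\le Cu.\tag{4.9}$$

If $\mathscr E<\infty$, then (4.8) follows from

$$c\mathscr E^2\le\Big(\sum e_Q\mu(Q)\Big)^2\le\Big(\sum w_Q^2\Big)\sum e_Q\mu(3Q)\le C\mathscr E\sum w_Q^2.$$

If $\mathscr E=\infty$, then $\mu$ is infinite. The origin is then not interior to $9Q$ for any light $Q$, so $|y|$ varies by a factor of at most $2$ on $3Q$. Integrate (4.9) against the finite measure $(1\wedge n|y|^2)\mu(dy)$, and replace the weight on each $3Q$ by its minimum there. The same computation gives $\sum w_Q^2\ge c\int u(y)(1\wedge n|y|^2)\,\mu(dy)$. Letting $n\to\infty$ proves (4.8).

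From now on, $Q$ runs over a finite family of light cubes, and $S=\sum_Qw_Q^2$.

**STEP 2.** *We define a finite-dimensional submodel.*

Let $\psi_Q(y)=(1-\operatorname{dist}(y,Q)/r_Q)^+$, so that $\mathbb I_Q\le\psi_Q\le\mathbb I_{3Q}$. With a small constant $\eta>0$, set

$$m_Q=\int\psi_Q^2\,d\mu,\qquad g_Q=\frac{\psi_Q}{\sqrt{m_Q}},\qquad\theta_Q=\eta\,\omega_Q\sqrt{m_Q}.$$

For $\sigma=(\sigma_Q)$ with $|\sigma_Q|\le1$, put

$$f_\sigma=\sum_Q\sigma_Q\theta_Qg_Q,\qquad\rho_\sigma=(1+f_\sigma/2)^2,\qquad t_Q=t_Q(\sigma)=\int f_\sigma g_Q\,d\mu.$$

At each scale the bumps have bounded overlap. Since $\omega_Q\le1$, (H) shows that $F=\sum_Q\omega_Q\psi_Q$ is bounded by $C$. Also, $|f_\sigma|\le\eta F$ and

$$|f_\sigma(y)-f_\sigma(y')|\le C\eta\sum_{k\in\mathbb Z}\omega(2^k)\big(1\wedge2^{-k}|y-y'|\big)\le C\eta\,\omega(|y-y'|).$$

The last inequality uses $a>0$ and $b<1$. The support of $f_\sigma$ has finite measure. For small $\eta$, both $\rho_\sigma$ and $1+f_\sigma$ therefore belong to $\mathscr F^0$.

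Next we control the overlap between scales. Given $Q$, let $Q'$ be a largest cube of the family such that $3Q'$ meets $3Q$. Then $3Q\subset9Q'$, and $F\le C\omega_{Q'}$ on $3Q$. Since $Q'$ is light,

$$\mu(3Q)\sup_{3Q}F^2\le C.$$

This has two consequences. First, $|t_Q|\le C\eta$, and we fix $\eta$ so small that $|t_Q|\le1$. Second, put $\Psi=\sum_Qw_Q\theta_Qg_Q$. The Cauchy–Schwarz inequality gives $\Psi^2\le\eta^2F\sum_Qw_Q^2\omega_Q\psi_Q$, and so

$$\int\Psi^2d\mu\le\eta^2\sum_Qw_Q^2\int_{3Q}F^2d\mu\le CS.\tag{4.10}$$

**STEP 3.** *We establish moment bounds in both experiments.*

Let the $\sigma_Q$ be independent, with density $\pi(x)$ proportional to $(1-x^2)^4$ on $[-1,1]$. Put $U=-\pi'/\pi$. Both $U^2$ and $U'$ are $\pi$-integrable.

The derivative of the log-likelihood with respect to $\sigma_Q$ is $\theta_Q\xi_Q$, where

$$\xi_Q=W(g_Q)\ \text{ in }\mathscr W(\mu),\qquad\xi_Q=\int\frac{g_Q}{\sqrt{\rho_\sigma}}\,d(N-\rho_\sigma\mu)\ \text{ in }\mathscr P(\mu).$$

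Given $\sigma$, each $\xi_Q$ is centred and has variance one. In a direction $x$, with $f_x=\sum x_Q\theta_Qg_Q$, the second derivatives of the two log-likelihoods are respectively

$$-\int f_x^2\,d\mu\qquad\text{and}\qquad-\frac12\int\frac{f_x^2}{\rho_\sigma}\,dN-\frac12\int f_x^2\,d\mu.\tag{4.11}$$

Let $\phi$ be the convex Lipschitz function of Lemma A.3, and let $\bar\phi(t)=\int\phi\,d\mathcal N(t,1)$. Let $z=(z_Q)$ be generated from the data by any Markov kernel. Define

$$X=\sum_Qw_Q\phi'(z_Q)\big(U(\sigma_Q)-\theta_Q\xi_Q\big),\qquad Y=\sum_Qw_Q\theta_Q\big(\phi(t_Q+\xi_Q)-\bar\phi(t_Q)\big).$$

Condition on the data and on $z$. The posterior density $p(\sigma)$ is $C^2$ with compact support, and the direction $x_Q=w_Q\phi'(z_Q)$ is fixed. Moreover, $X=-\partial_x\log p$. From $\int\partial_xp=\int\partial_x^2p=0$ we obtain

$$\mathbb EX=0,\qquad\mathbb EX^2=\mathbb E[-\partial_x^2\log p]\le CS.$$

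For the inequality, the prior contributes at most $C\sum w_Q^2$. The likelihood is handled by (4.10), (4.11) and the pointwise bound $|f_x|\le C\Psi$.

Now condition on $\sigma$ instead. In the Gaussian model, the gradient of $Y$ with respect to the noise is bounded pointwise by $C\Psi$. In the Poisson model, adding a point at $y$ changes $Y$ by at most $C\Psi(y)$.

We apply the Gaussian Poincaré inequality and its Poisson analogue [11, Theorem 18.7]. The latter bounds the variance by the expected squared effect of one added point, integrated against the intensity. With (4.10), they give $\operatorname{Var}(Y\mid\sigma)\le CS$. Thus, in both experiments,

$$\zeta:=X+Y-\mathbb E[Y\mid\sigma]\qquad\text{satisfies}\qquad\mathbb E\zeta=0,\quad\mathbb E\zeta^2\le CS.\tag{4.12}$$

The conditional means differ. In the Gaussian model, $\mathbb E[Y\mid\sigma]=0$. In the Poisson model, the jumps of $\xi_Q$ are positive, so Lemma A.3 gives

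$$\mathbb E[Y\mid\sigma]\le-c\sum_Qw_Q\theta_Q\int g_Q^2(g_Q\wedge1)\,d\mu\le-c\sum_Qw_Q\frac{\omega_Q\,\mu(Q)}{\sqrt{m_Q(1\vee m_Q)}}\le-c_0S.\tag{4.13}$$

**STEP 4.** *We distinguish simulated white noise from true white noise.*

Consider the function

$$G(\sigma,z)=\sum_Qw_Q\Big\{\phi'(z_Q)\big[U(\sigma_Q)-\theta_Q(z_Q-t_Q)\big]+\theta_Q\big[\phi(z_Q)-\bar\phi(t_Q)\big]\Big\}.$$

Let $\mathbb P$ be the law of $(\sigma,z)$ in the Gaussian model, where

$$z_Q=Z(g_Q)-2\int g_Q\,d\mu=t_Q+\xi_Q.$$

Then $G=X+Y=\zeta$.

Fix any kernel from $\mathscr P(\mu)$ to the sample space of $\mathscr W(\mu)$. Let $\mathbb P'$ be the law of $(\sigma,z)$ when $z$ is computed from its output. By convexity,

$$\phi(z_Q)+\phi'(z_Q)(t_Q+\xi_Q-z_Q)\le\phi(t_Q+\xi_Q),$$

where $\xi_Q$ is now the Poisson score. Whatever the kernel, (4.13) therefore gives

$$G\le X+Y\le\zeta-c_0S.$$

By (4.12) and Chebyshev's inequality, the event $\{G>-c_0S/2\}$ has probability at least $1-C/S$ under $\mathbb P$, and at most $C/S$ under $\mathbb P'$. Hence $\delta(\mathscr P(\mu),\mathscr W(\mu))\ge1-C/S$. Together with (4.8), this proves (2.2).

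For (2.1), use (4.8) and $w_Q\le1$ to choose the family so that $c(\mathscr E\wedge1)\le S\le2$. Let $G_L$ be $G$ clipped to $[-L,L]$. Clipping is monotone and moves a number $x$ by at most $x^2/L$. For a large constant $L$, it follows that

$$\mathbb EG_L-\mathbb E'G_L\ge c_0S-CS/L\ge c_0S/2.$$

Write $H=H(\mathbb P,\mathbb P')$. By the Cauchy–Schwarz and triangle inequalities, the left side is at most

$$H\big(\|G_L\|_{L^2(\mathbb P)}+\|G_L\|_{L^2(\mathbb P')}\big)\le H\big(2\|G_L\|_{L^2(\mathbb P)}+LH\big)\le CH(\sqrt S+H).$$

Thus $H^2\ge cS$. Finally, $H^2$ is at most the prior average of the squared Hellinger error of the kernel. This proves the lower bound in (2.1). ∎

### 4.3. Proof of Theorem 2.4

Suppose $\mathscr E<\infty$. By (4.6), we can remove finitely many roots so that $\sum\Gamma(A)$ over the remaining ones is arbitrarily small. Let $\mu'$ and $\mu''$ be the marginals on $\mathbb R^d\setminus\{0\}$ of $\bar\mu$ restricted to the removed and to the remaining roots. Then $\mu'$ is finite, and $\mu''$ is infinite whenever $\mu$ is.

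The argument of Step 1 in Section 4.1 identifies the experiments on the remaining roots with $\mathscr P(\mu'')$ and $\mathscr W(\mu'')$. By (4.7), their distance is arbitrarily small. This proves the inequality in part 1.

To pass to counts, cut a large box $B$ into cubes of side $r$, and use its complement as one more cell. By Property 2.1, the squared Hellinger loss is at most $C(\omega(r)^2\mu'(\mathbb R^d)+\mu'(B^c))$, which can be made arbitrarily small.

Now suppose $\mathscr E=\infty$ and $\mu'$ is finite. Assume that $\delta(\mathscr P(\mu),\mathscr W(\mu''))<1$. Then some kernel achieves an affinity bounded below uniformly in $\rho$. Append to its output an independent observation from $\mathscr W(\mu')$ with parameter $\rho\equiv1$. This multiplies the affinity by at least $\exp(-C\mu'(\mathbb R^d))$. Hence $\delta(\mathscr P(\mu),\mathscr W(\mu))<1$, contradicting (2.2). So $\delta(\mathscr P(\mu),\mathscr W(\mu''))=1$, which implies part 2.

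Finally, let $e'$ be the integrand of (1.1) for $k\mu$. If $q^{2a}\ge k\vee1$, then $e'(y,r/q)\ge q^{-2}(k\vee1)^{-1}e(y,r)$. Applying this in both directions shows that $\mathscr E(k\mu)$ and $\mathscr E(\mu)$ are finite together. ∎

### 4.4. Proof of Corollary 2.5

Put $r_y=|y|^{1+\alpha/d}$. For small $y\in B(0,\varepsilon)$ and $r\le|y|/2$, we have $\mu_\varepsilon(B(y,r))\asymp(r/r_y)^d$. The lower estimate remains valid up to $r=|y|$, and larger balls have infinite mass.

If $s<d/2$, the inner integral in (1.1) is therefore of order $r_y^{2s}$. For small $\varepsilon$,

$$\mathscr E(\mu_\varepsilon)\asymp\int_0^\varepsilon x^{2s(1+\alpha/d)-\alpha}\,\frac{dx}x=\int_0^\varepsilon x^{2(s-s^*)(1+\alpha/d)}\,\frac{dx}x.$$

If $s\ge d/2$, bound $r^{2s}$ by $r^{2s'}$ for some $s'\in(s^*,d/2)$. Theorem 2.3 now gives all the assertions about $\mathscr W(\mu_\varepsilon)$.

It remains to exclude the other Gaussian shifts when $s\le s^*$. For large $k$, the shell $2^{-k-1}<|y|<2^{-k}$ contains $\asymp2^{k\alpha}$ light cubes of side $\asymp2^{-k(1+\alpha/d)}$. They can be chosen with the sets $3Q$ disjoint and inside the shell, and with $\mu(Q)\asymp\mu(3Q)\asymp1$.

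In the notation of Section 4.2, the corresponding $\theta_Q^2$ tend to zero and have infinite sum. Given a small $\tau>0$, choose finitely many of these cubes with $3Q\subset B(0,\varepsilon)$ and

$$\tau^2\le\sum_Q\theta_Q^2\le2\tau^2.$$

Consider the parameters $1$ and $1+f_\sigma$, with $\sigma_Q=\pm1$. Write $\mathbb E_0$ and $\mathbb E_\sigma$ for the expectations, and $\operatorname{av}$ for the average over $\sigma$.

The Poisson likelihood ratios have the form

$$L_\sigma=1+\sum_Q\sigma_Q\theta_QX_Q+R_\sigma,\qquad X_Q=\int g_Q\,d(N-\mu),$$

where $\mathbb E_0R_\sigma^2=e^{\|f_\sigma\|^2}-1-\|f_\sigma\|^2\le C\tau^4$, with norms in $L^2(\mu)$.

Suppose a Gaussian shift $\mathscr G$ is at distance less than $\tau^3$. Comparing total variation distances between pairs of laws gives $\|\Phi(1+f_\sigma)-\Phi(1)\|\le C\tau$. Its likelihood ratios thus have the form $1+\gamma_\sigma+R_\sigma$, again with $\mathbb E_0R_\sigma^2\le C\tau^4$. Here $(\gamma_\sigma)$ is a centred Gaussian vector under the parameter $1$. In this experiment we define $X_Q=\theta_Q^{-1}\operatorname{av}(\sigma_Q\gamma_\sigma)$.

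Fix a constant $A\ge\sup_Q\mu(3Q)^{1/2}$. In either experiment, put

$$V^\pm=\sup_u\Big\{\operatorname{av}\mathbb E_\sigma\sin\Big(\pm\sum_Q\theta_Q\sigma_Qu_Q\Big)-A\,\mathbb E_0\sum_Q\theta_Q^2u_Q\Big\},$$

where the supremum is over randomized rules with $u_Q\in\{0,1\}$. The payoffs are bounded, so each of $V^+$ and $V^-$ differs by $O(\tau^3)$ between the two experiments.

For fixed $u$, Khintchine's inequality gives $\operatorname{av}|\sum\theta_Q\sigma_Qu_Q|^6\le C\tau^6$. By Cauchy–Schwarz, replacing $\sin x$ by $x$ and dropping $R_\sigma$ each cost $O(\tau^3)$. Optimizing over $u$ then gives

$$V^\pm=\sum_Q\theta_Q^2\,\mathbb E_0(\pm X_Q-A)^++O(\tau^3).$$

In $\mathscr G$, each $X_Q$ is symmetric, so $V^+-V^-=O(\tau^3)$. In the Poisson experiment, $X_Q\ge N(Q)/A-A$, and $N(Q)$ is Poisson with mean $\asymp1$. The main term of $V^-$ therefore vanishes, while that of $V^+$ is at least $c\tau^2$.

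This is a contradiction once $\tau$ is a sufficiently small constant, independent of $\varepsilon$ and $\mathscr G$. ∎

## Appendix

### A.1. Three technical lemmas

The first lemma uses the notation of Section 4.1. Giving priority to small balls is an idea familiar from facility location [14].

**Lemma A.1.** *For each $n\ge1$ there is a countable partition $\mathscr V_n$ of $\bar E$ into cells $V$ of mass in $[n,2n]$, with centres $c_V\in E$, such that $D(y,c_V)\le14R_n(y)$ on $V$.*

*Proof.* Write $R=R_n$, and let $B_c$ be the closed $D$-ball with centre $c$ and radius $2R(c)$. It has mass at least $n$. This is clear if $R(c)>0$. If $R(c)=0$, either $c$ carries one of the added half-lines, or it has a neighbourhood of finite mass and continuity from above applies.

Call $c$ *good* if $R(y)\ge R(c)/2$ whenever $D(y,c)\le4R(c)$. Start from any $y$. As long as the current point $c$ is not good, move by at most $4R(c)$ to a point where $R$ is less than half as large. This process either stops or converges to a zero of $R$, which is good. Thus there is a good point $c'$ with $D(y,c')\le8R(y)$ and $R(c')\le R(y)$.

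Select a maximal family of good points $c$ whose balls $B_c$ are disjoint. It is countable because $\bar\mu$ is $\sigma$-finite. The ball $B_{c'}$ meets some selected $B_c$. If $R(c)\ge R(c')$, then $D(c,c')\le4R(c)$, and goodness gives $R(c)\le2R(c')$. In all cases $D(c,c')\le6R(c')$, and so $D(y,c)\le14R(y)$.

Assign each point $y$ of a selected ball $B_c$ to $c$. Goodness gives $D(y,c)\le2R(c)\le4R(y)$. Assign every other $y$ to the first selected centre within distance $14R(y)$. Each class has mass at least $n$. Since $\bar\mu$ is atomless and $\sigma$-finite, each class can be cut into pieces of mass in $[n,2n]$. ∎

**Lemma A.2.** *Let $q$ be the nondecreasing map sending $\mathcal N(0,1)$ to $\operatorname{Bin}(n,p)$, where $n\ge0$ and $0<p<1$. Given $B\in\{0,\dots,n\}$, draw $\xi$ from $\mathcal N(0,1)$ conditioned on $q(\xi)=B$. If $B$ is binomial with $n$ trials and log-odds $\log\frac p{1-p}+t$, then*

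$$H^2\Big(\mathcal L(\xi),\ \mathcal N\big(t\sqrt{np(1-p)},1\big)\Big)\le Ct^2e^{nt^2}.$$

*Proof.* The case $n=0$ is trivial. Otherwise we use Bobkov's theorem [2]. If $X_i$ are independent and centred with $\sum\mathbb EX_i^2=1$, then the monotone coupling of $\sum X_i$ with a standard normal variable has $L^4$ error at most $C(\sum\mathbb EX_i^6)^{1/4}$. With $v=np(1-p)$ and norms taken under $\mathcal N(0,1)$, this gives

$$\|q(x)-np-\sqrt v\,x\|_4\le C.$$

Let $\psi$ be the cumulant generating function of a centred Bernoulli$(p)$ variable. It satisfies $0\le\psi(t)\le t^2/8$ and $|\psi(t)-p(1-p)t^2/2|\le|t|^3$. With respect to $\mathcal N(0,1)$, the two laws have log-densities

$$\ell=t(q(x)-np)-n\psi(t),\qquad\ell'=t\sqrt v\,x-vt^2/2.$$

Therefore

$$H^2=\|e^{\ell/2}-e^{\ell'/2}\|_2^2\le\|\ell-\ell'\|_4^2\big(\|e^\ell\|_2+\|e^{\ell'}\|_2\big)\le Ct^2(1+nt^2)^2e^{nt^2/4}\le Ct^2e^{nt^2}.\qquad∎$$

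**Lemma A.3.** *There is a convex, Lipschitz, $C^2$ function $\phi$ with the following property. Let $\xi$ be a centred compound Poisson variable of variance one, whose Lévy measure $\Sigma$ is carried by a bounded subset of $(0,\infty)$. Then, for $|t|\le1$,*

$$\mathbb E\phi(t+\xi)-\int\phi\,d\mathcal N(t,1)\le-\frac1{80}\int x^2(x\wedge1)\,\Sigma(dx).$$

*Proof.* Take $\phi''=\chi$, where $\chi$ vanishes outside $[-10,4]$, equals $1$ on $[-9,-4]$, and is continuous and linear on the two remaining intervals. For $x>0$ and every $w$,

$$\chi(w+x)-\chi(w)\le(x\wedge1)\Big(\mathbb I_{\{w<-9\}}-\tfrac18\mathbb I_{\{|w|\le3\}}\Big).$$

If $W$ has mean $t$ and variance one, Chebyshev's inequality then gives

$$\mathbb E[\chi(W+x)-\chi(W)]\le(x\wedge1)\big(\tfrac1{64}-\tfrac3{32}\big)=-\tfrac5{64}(x\wedge1).$$

We interpolate in the manner of Lindeberg. Let $(\xi_r)$ be the Lévy process with $\xi_1$ distributed as $\xi$, and let $B$ be an independent Brownian motion. For $0\le r\le1$, the variable $W_r=t+\xi_r+B_{1-r}$ has mean $t$ and variance one. Since $\int x^2\,\Sigma(dx)=1$,

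$$\begin{aligned}\frac d{dr}\mathbb E\phi(W_r)&=\int\mathbb E\Big[\phi(W_r+x)-\phi(W_r)-x\phi'(W_r)-\tfrac{x^2}2\phi''(W_r)\Big]\Sigma(dx)\\&=\int x^2\int_0^1(1-u)\,\mathbb E[\chi(W_r+ux)-\chi(W_r)]\,du\,\Sigma(dx)\\&\le-\frac5{384}\int x^2(x\wedge1)\,\Sigma(dx).\end{aligned}$$

The last line uses $(ux)\wedge1\ge u(x\wedge1)$. Integrate over $r$. ∎

### A.2. Proofs of the examples

By (H), $\int_0^R\omega(r)^2\,dr/r\asymp\omega(R)^2$ for every $R>0$.

*Proof of Example 3.1.* Only radii with $\omega(r)\le1$ contribute to (1.1), and a ball of such a radius centred at an atom contains no other atom. The $i$-th atom therefore contributes an amount of order $\lambda_i/(1\vee\lambda_i)^2$. ∎

*Proof of Example 3.2.* For $y\in[0,1]$ and $r\le1$, we have $Tr\le\mu(B(y,r))\le2Tr$. Since $\omega(r)\ge\omega(1)r$ for $r\le1$, the indicator in (1.1) vanishes for $r>T^{-1/4}$ when $T$ is large. Hence

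$$\mathscr E(T\tilde\nu)\le CT\omega(1/T)^2+\int_{1/T}^{T^{-1/4}}\frac{\omega(r)^2}{r^2}\,dr\le CJ(T^{-1/2})+J(T^{-1/4}).$$

By Theorem 2.3, the condition is sufficient.

Conversely, suppose $\mathscr E(T\tilde\nu)\to0$. For large $T$, the radii $r\le1/T$ contribute at least $cT\omega(1/T)^2$, so $\omega(r)^2=o(r)$. The indicator then equals one for all $r\le T^{-1/2}$ when $T$ is large. Consequently $J(T^{-1/2})\le2\mathscr E(T\tilde\nu)\to0$. ∎

*Proof of Example 3.3.* Define $r_0$ by $\omega(r_0)=1$. For $r\le r_0$, cover the support by at most $C'/r$ intervals of length $r$, where $C'$ depends on $r_0$ and on the support. Each interval contributes at most one to $\int\tilde\nu(dy)/\tilde\nu(B(y,r))$, with the convention $1/\infty=0$.

It follows that the function $\omega(r)^2/\tilde\nu(B(y,r))$ is integrable for $\tilde\nu(dy)\,dr/r$ on $\{r\le r_0\}$. It dominates $Te(y,r)$ there, and $e$ vanishes for $r>r_0$. For $y$ in the support and fixed $r$, we have $e(y,r)=0$ for all large $T$. Dominated convergence gives $\mathscr E(T\tilde\nu)\to0$. ∎
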